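# Optimal Randomized Methods for Nonconvex Multi-block Optimization: When the Number of Blocks Drops Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the cost of finding a stationary point of a linearly coupled nonconvex problem must be proportional to its number of blocks $m$, as it is for the RapDual method of Lan and Yang. If each block can be minimized exactly, the answer is no. We introduce a lazy accelerated proximal dual (LapDual) method that reaches squared KKT residual $\epsilon$ with $\mathcal O(\sqrt{L\nu}\sum_i\|A_i\|\,\Delta/\epsilon)$ block updates, plus a term independent of $\epsilon$. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, the $A_i$ are the normalized constraint blocks, and $\nu=\max_i\min\{\mu_i,L\|A_i\|^2\}$, where $\mu_i$ is the negative curvature of block $i$. No block has to be invertible. For smooth nonconvex resource allocation the total is $\mathcal O(m\log m+L\Delta/\epsilon)$, so $m$ disappears from the leading term. We prove that this term is optimal among randomized zero-respecting methods, and that such methods need $\Omega(mL\Delta/\epsilon)$ updates if they solve only convexified block subproblems.

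**Keywords:** nonconvex optimization, multi-block optimization, randomized algorithms, lower complexity bounds.

**AMS subject classification:** 90C26, 90C06, 90C60, 49M27

## 1. Introduction

Separable nonconvex objectives with linear coupling constraints occur in resource allocation, sparse recovery and distributed learning. We study the problem

$$\min\Big\{f(x):=\sum_{i=1}^m f_i(x_i)\ :\ Ax:=\sum_{i=1}^m A_ix_i=b\Big\},\tag{1.1}$$

where $A_i\in\mathbb R^{n\times d_i}$. Each $f_i:\mathbb R^{d_i}\to\mathbb R\cup\{+\infty\}$ is proper and closed, and $f_i+\frac{\mu_i}{2}\|\cdot\|^2$ is convex for some $\mu_i\in[0,L]$, not all zero. A feasible $x^0$ is given with $f(x^0)-f^*\le\Delta<\infty$, where $f^*$ is the optimal value. We assume that the blocks in some set $S\subseteq[m]$ are $L$-smooth, and that

$$\sum_{i\in S}A_iA_i^\top\succeq I,\qquad \|A_i\|\le a_i\ \ (i\in[m]),\qquad a_i\le1\ \ (i\in S),\tag{1.2}$$

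for some $a_i>0$. Whenever $A_S$ has full row rank, one obtains (1.2) by multiplying the constraint once by $(A_SA_S^\top)^{-1/2}$.

The invertible-block model of Lan and Yang [15] is the case $S=\{m\}$, $A_m=I$. Another example is smooth resource allocation,

$$\min\Big\{\sum_{i=1}^m f_i(x_i):\ \frac1{\sqrt m}\sum_{i=1}^m x_i=b\Big\},\qquad S=[m].\tag{1.3}$$

Identical constraint blocks, as in (1.3), are the example used in [15] to show the largest benefit of randomization.

We measure cost in *block updates*. A block update returns a global minimizer of

$$\min_{u\in\mathbb R^{d_i}}\ f_i(u)+\langle v,u\rangle+\tfrac\eta2\|u\|^2,\tag{1.4}$$

for a chosen $i$, $v$ and $\eta\ge0$. We allow $\eta<\mu_i$, so (1.4) may be nonconvex. Exact block minimization is the usual operation of Lagrangian decomposition, and it is realistic when the blocks are small or structured. For example, it has a closed form for the scalar SCAD and MCP penalties.

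Let us recall what is known about reaching squared KKT residual $\epsilon$. Write $\mu=\max_i\mu_i$ and $\bar A=\max_{i<m}\|A_m^{-1}A_i\|$. RapDual [15] convexifies every block and applies an accelerated randomized method to the resulting subproblems. With its prescribed parameters it uses

$$\mathcal O\Big(m\big(\mu+\bar A\sqrt{L\mu}\big)\log(2L/\mu)\,\Delta/\epsilon\Big)\tag{1.5}$$

block updates for small $\epsilon$. The bound displayed in [15] keeps the second term, which dominates when $L\bar A^2\ge\mu$. Multi-block ADMM attains $\mathcal O(1/\epsilon)$ iterations with a full sweep in each [16]; see also [13]. The guarantees for random pairwise updates [17] and for accelerated coordinate proximal point methods [10] likewise contain a factor $m$, or a sum over all blocks, in front of $1/\epsilon$.

A separate literature suggests that having many blocks should help. By the Shapley–Folkman theorem, the duality gap of (1.1) is relatively small when $m$ is large [4, 18]. Bonnans et al. [5] exploit this by independent randomized rounding, and Dubois-Taine et al. [11] by stochastic dual steps followed by primal recovery. These methods work on bounded sets and approximate the optimal value up to a fixed relaxation gap. They do not drive the KKT residual to zero. This raises the question of whether the same averaging effect can remove $m$ from the complexity of finding arbitrarily accurate stationary points.

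We answer this question in terms of

$$\nu:=\max_{i\in[m]}\min\{\mu_i,\,La_i^2\},\qquad \Lambda:=\sqrt{L/\nu}\,\sum_{i=1}^m a_i .\tag{1.6}$$

Firstly, we develop the LapDual method, whose expected number of block updates is

$$\mathcal O\Big((m+\Lambda)\log(m+\Lambda)+\sqrt{L\nu}\,\Big(\sum_{i=1}^m a_i\Big)\frac\Delta\epsilon\Big).\tag{1.7}$$

Thus the negative curvature of a block matters only up to its coupling strength $La_i^2$, and a weakly coupled block contributes only in proportion to $a_i$. For (1.3), the coefficient of $\Delta/\epsilon$ falls from $m\sqrt{L\mu}\log(2L/\mu)$ to $\min\{L,\sqrt{mL\mu}\}$.

Secondly, we prove lower bounds for randomized zero-respecting methods. They match the leading term of (1.7) for (1.3) and for a broad range of unequal $a_i$.

Thirdly, we show that the nonconvex block updates are needed. If (1.4) is used only with $\eta\ge\mu$, as in RapDual, then such methods need $\Omega(m\mu\Delta/\epsilon)$ updates on (1.3). For $\mu=L$ the two kinds of method are separated by a factor of order $m$.

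Several ingredients come from earlier work. Our inner solver combines randomized primal-dual steps [9, 15] with stochastic dual ascent and independent rounding [5, 11]. Our residual estimator is of SPIDER type [12], arranged on a binary tree as in [3]. The last phase adapts accumulative regularization [1, 14] to nonconvex subproblems, in the spirit of the Borwein–Preiss principle [6]. The hard instances build on the chains of Carmon et al. [7, 8] and on direct sums as in [19]. Our main new device is to place the *proximal centers* on the tree. This lets a block skip most iterations and be reconstructed cheaply, even though it may respond discontinuously to the multiplier.

Section 2 presents and analyzes LapDual, Section 3 contains the lower bounds, and Section 4 concludes. Two technical lemmas are proved in the appendices.

### 1.1. Notation and terminology

We write $[m]=\{1,\dots,m\}$. Norms are Euclidean or spectral, $d(\cdot,\cdot)$ is the distance to a set, and $\partial$ is the Fréchet subdifferential. A function is $L$-smooth if it is finite everywhere and has an $L$-Lipschitz gradient. A set used as a subscript, as in $A_S$ or $\nabla_S$, selects those blocks. Ties in (1.4) are broken by a fixed rule. The letter $C$ denotes absolute constants that may change from line to line and do not depend on the parameter $\theta$ below. The $\mathcal O$ notation may absorb $\theta$, which is eventually fixed.

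## 2. A lazy randomized method for multi-block optimization

We describe LapDual and state its guarantee in Subsection 2.1, and prove the guarantee in Subsection 2.2.

### 2.1. The algorithm

LapDual is a proximal point method whose subproblems need not be convex. Suppose that the blocks move by independent random amounts $\delta_i$. Then $Ax$ has variance at most $\sum_ia_i^2\mathbb E\|\delta_i\|^2$, and the smooth blocks can repair this violation at $\mathcal O(L)$ times that cost. A proximal weight of order $La_i^2$ pays for the repair, however large $\mu_i$ is.

Fix a small constant $\theta\in(0,1/16]$ and let $\rho=\min\{2L,\nu/\theta\}$, so that $\theta\rho\le\nu\le\rho$. Call block $i$ *light* if $La_i^2\le\theta\rho$, and *heavy* otherwise. Denote the two sets by $\mathcal L$ and $\mathcal H$. Every heavy block has $\mu_i\le\rho/2$. This is clear if $\rho=2L$, and otherwise $La_i^2>\nu$ forces $\mu_i\le\nu=\theta\rho$.

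A heavy block has *depth* $J_i=0$. For a light block, $J_i$ is the largest integer $J\le\lceil\log_2m\rceil$ with $4^JLa_i^2\le\theta\rho$. For $0\le j\le J_i$, set

$$\omega_{ij}=2^{(j-J_i)/2},\qquad \rho_{ij}=\rho\,2^{-j}\omega_{ij},\qquad q_{ij}=\begin{cases}\omega_{ij}^3,& i\in\mathcal L,\\ a_i\sqrt{L/(\theta\rho)},& i\in\mathcal H.\end{cases}$$

Then $q_{iJ_i}\ge1$ for all $i$, and

$$\rho_{ij}\le\rho,\qquad \sum_j\rho_{ij}\le2\rho,\qquad \frac{La_i^2}{q_{ij}}\le\theta\,2^{-j}\rho_{ij}\quad(i\in\mathcal L).\tag{2.1}$$

For $t\ge1$, let $t_j$ be the largest multiple of $2^j$ smaller than $t$. The *level* $j_i(t)$ is the largest $j\le J_i$ such that $2^j$ divides $t$, and the *parent* of $t$ is $\pi_i(t)=t-2^{j_i(t)}$. Iteration $t$ uses the regularizer

$$r^t(x)=\sum_{i=1}^m\ \sum_{j=j_i(t)}^{J_i}\frac{\rho_{ij}}2\,\|x_i-x_i^{t_j}\|^2.\tag{2.2}$$

The algorithms below *define* iterates for all blocks, but a block is *computed* only when its value is needed. Lemma 2.5(c) accounts for this work.

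**Algorithm 1 (LapDual).** Input: $x^0$ and integers $T\ge1$, $K\ge0$.

Let $\lambda^0$ minimize $\|\nabla_Sf(x^0)+A_S^\top\lambda\|$. Set $y_i^0=A_ix_i^0$, and draw $\hat t$ uniformly from $[T]$.

*Phase I.* For $t=1,\dots,\hat t$:

1. Set $z_i^t=x_i^{\pi_i(t)}$ and $q_i=q_{i,j_i(t)}$.
2. Let $(x^t,\lambda^t)=\mathrm{RoDual}\big(f+r^t,\ z^t,\ \sum_iy_i^{\pi_i(t)},\ \lambda^{t-1},\ q\big)$.
3. Independently for each $i$, let $\xi_i^t=1/\min\{1,q_i\}$ with probability $\min\{1,q_i\}$, and $\xi_i^t=0$ otherwise. Set $y_i^t=y_i^{\pi_i(t)}+\xi_i^tA_i(x_i^t-z_i^t)$.

*Phase II.* Set $(x^{[0]},\lambda^{[0]},r^{[0]})=(x^{\hat t},\lambda^{\hat t},r^{\hat t})$ and $q_i=q_{iJ_i}$. For $s=1,\dots,K$:

1. Let $\mathcal I_s=[m]$ if $(s-1)\rho<2L$, and $\mathcal I_s=[m]\setminus S$ otherwise.
2. Set $r^{[s]}(x)=r^{[s-1]}(x)+\frac\rho2\sum_{i\in\mathcal I_s}\|x_i-x_i^{[s-1]}\|^2$.
3. Let $(x^{[s]},\lambda^{[s]})=\mathrm{RoDual}\big(f+r^{[s]},\ x^{[s-1]},\ Ax^{[s-1]},\ \lambda^{[s-1]},\ q\big)$.

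*Output* $\bar\lambda=\lambda^{[K]}$ and
$$\bar x\in\arg\min_x\big\{f(x)+r^{[K]}(x)+\langle\bar\lambda,Ax\rangle+\tfrac\rho2\|x-x^{[K]}\|^2\big\}.$$

**Algorithm 2 (RoDual, a dual method with rounding).** Input: $\psi=\sum_i\psi_i$, a point $z$, an estimate $y$ of $Az$, a multiplier $\lambda^-$, and rates $q_i$.

Set $Q=\sum_iq_i$, $p_i=q_i/Q$, $B=\lceil Q/\theta\rceil$ and $\gamma=L/Q$. Let $\eta_i=La_i^2/q_i$ for heavy $i$ and $\eta_i=0$ for light $i$. Initialize $u^0=z$, $\hat\lambda_0=\lambda^-$ and $h_1=y-b$. For $k=1,\dots,B$:

1. Set $\lambda_k=\hat\lambda_{k-1}+\gamma h_k$, and define for every $i$
$$\hat x_i^k\in\arg\min_v\big\{\psi_i(v)+\langle\lambda_k,A_iv\rangle+\eta_i\|v-u_i^{k-1}\|^2\big\}.$$
2. Draw $i=i_k$ with probability $p_i$. Set $\delta_k=p_i^{-1}A_i(\hat x_i^k-u_i^{k-1})$ and $\hat\lambda_k=\lambda_k+\gamma\delta_k$.
3. If $i$ is light, set $u^k=u^{k-1}$ and $h_{k+1}=h_k$. If $i$ is heavy, obtain $u^k$ by replacing $u_i^{k-1}$ with $\hat x_i^k$, and set $h_{k+1}=h_k+p_i\delta_k$.

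*Output* $\lambda^+=\frac1B\sum_k\lambda_k$ and $x_i^+=\hat x_i^{k_i}$, where $k_1,\dots,k_m$ are uniform on $[B]$ and independent of each other and of all other draws.

We use the following notion of solution.

**Definition 2.1.** A random pair $(x,\lambda)$ is a *stochastic $\epsilon$-KKT point* of (1.1) if $\mathbb E R(x,\lambda)\le\epsilon$, where
$$R(x,\lambda):=d\big(0,\partial f(x)+A^\top\lambda\big)^2+L^2\|Ax-b\|^2 .$$

In the model of [15], such a point is a stochastic $(\epsilon,0,\epsilon/L^2)$-solution. Stationarity is thus certified at the output itself, with a computed multiplier.

**Theorem 2.2.** *Let $\theta$ be a sufficiently small absolute constant and $K=\lceil3\log_2\Lambda\rceil$. Then LapDual is well defined and*
$$\mathbb ER(\bar x,\bar\lambda)\le C\rho\Delta/T.$$
*It evaluates $\nabla_Sf$ once and performs $\mathcal O(\Lambda T+(m+\Lambda)\log(m+\Lambda))$ block updates in expectation. In particular, it finds a stochastic $\epsilon$-KKT point within the bound (1.7).*

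In the model of [15], the leading term is at most of order $(1+\sum_{i<m}\|A_i\|)\sqrt{L\mu}\,\Delta/\epsilon$. This count includes updates of the last block, which RapDual handles mainly by gradients. Compared with (1.5), the logarithm and the term $m\mu$ have disappeared, and the maximum block norm is replaced by the average. The gain is larger when all blocks are smooth.

**Corollary 2.3.** *Suppose that $m\ge2$, all blocks are $L$-smooth and $A$ has full row rank. Let $\tau=\max_i\|A_i^\top(AA^\top)^{-1}A_i\|$. Then*
$$\mathcal O(m\log m+m\tau L\Delta/\epsilon)$$
*expected block updates produce an exactly feasible $x$ and a multiplier $\lambda$ with $\mathbb E\|\nabla f(x)+A^\top\lambda\|^2\le\epsilon$.*

*Proof.* Normalize so that $AA^\top=I$, and take $S=[m]$, $\mu_i=L$ and $a_i=\sqrt\tau$. Then $\nu=L\tau$ and $\Lambda=m$. Projecting $\bar x$ onto the feasible set moves it by $\|A\bar x-b\|$, so the projected point has squared residual at most $2R(\bar x,\bar\lambda)$. ∎

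For (1.3) we have $m\tau=1$. For compressed sensing with a smooth separable penalty and column leverage scores $\mathcal O(n/m)$, the leading term is $\mathcal O(nL\Delta/\epsilon)$, which depends on the number of measurements instead of the number of unknowns. For an arbitrary normalized $A$, we have $\sum_i\|A_i\|^2\le n$, so (1.7) still gives the leading term $\mathcal O(\sqrt{mnL\mu}\,\Delta/\epsilon)$.

### 2.2. Convergence analysis for LapDual

We first study one call of RoDual and then treat the two phases. The algorithm makes finitely many discrete random choices, so all expectations below are finite sums.

In each call, $\psi=f+r$, where $r$ is a separable quadratic with Hessian $\sigma_iI$ on block $i$. Put $\alpha_i=\rho_{i,j_i(t)}$ in Phase I and $\alpha_i=\rho$ in Phase II. By (2.1) and the choice of $\mathcal I_s$:

- **(A)** $\sigma_i\ge\alpha_i$ for all $i$. For $i\in S$ we have $\sigma_i\le3\rho+2L\le8L$, so $\psi_i$ is $9L$-smooth.
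- **(B)** For heavy $i$, $\alpha_i=\rho$, $La_i^2/q_i^2=\theta\rho$, and $\psi_i$ is $\rho/2$-strongly convex.
- **(C)** For light $i$, $q_i\le1$ and $La_i^2/q_i\le\theta\alpha_i$.

The next lemma shows that RoDual solves its nonconvex subproblem *globally*, up to a small fraction of the primal and dual movement. Its proof is in Appendix A.

**Lemma 2.4.** *Under (A)–(C), each $\psi_i$ plus any linear function is coercive. There are a vector $\lambda_*$, determined by the input of RoDual, and a random feasible point $w\in\operatorname{dom}f$ with the following property. Define*
$$G(x)=\psi(x)+\langle\lambda_*,Ax\rangle-\min_v\{\psi(v)+\langle\lambda_*,Av\rangle\},$$
$$\mathcal E=G(w)+\rho\|w-x^+\|^2+\tfrac1L\|\lambda^+-\lambda_*\|^2,\qquad D=\sum_i\alpha_i\|x_i^+-z_i\|^2 .$$
*Then, given the input,*
$$\mathbb E\mathcal E\le C\Big(\tfrac\theta L\|\lambda^--\lambda_*\|^2+\theta\,\mathbb ED+L\|y-Az\|^2\Big).\tag{2.3}$$

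The point $w$ is used only in the analysis. The function $G$ is a sum of block functions $G_i$, each with minimum value zero, and $G-\psi$ is constant on the feasible set. A gradient step on the blocks in $S$ gives

$$\|\nabla_SG(x)\|^2\le18L\,G(x).\tag{2.4}$$

Let primes mark the objects of the next call. Then
$$A_S^\top(\lambda_*'-\lambda_*)=\nabla_SG'(w)-\nabla_SG(w)-\nabla_S(r'-r)(w).$$
Together with (1.2) and (2.4), this controls the warm start:

$$\tfrac1L\|\lambda^+-\lambda_*'\|^2\le C\Big(\mathcal E+G'(w)+\tfrac1L\|\nabla(r'-r)(w)\|^2\Big).\tag{2.5}$$

To analyze Phase I, imagine it continued to $t=T$, and index the objects of Lemma 2.4 by $t$. Define
$$e_t=\sum_iy_i^{\pi_i(t)}-Az^t,\qquad \Gamma_t^2=\sum_i\Big(\sum_{j=j_i(t)}^{J_i}\rho_{ij}\|x_i^t-x_i^{t_j}\|\Big)^2 .$$

**Lemma 2.5.** *The following statements hold.*

*(a) $\sum_{t=1}^T\Gamma_t^2\le64\rho\sum_{t=1}^TD_t$.*

*(b) $L\sum_{t=1}^T\mathbb E\|e_t\|^2\le\theta\sum_{t=1}^T\mathbb ED_t$.*

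*(c) Phase I takes $\mathcal O(\Lambda T)$ block updates in expectation. A further $\mathcal O(m\log 2m)$ updates compute $x^{\hat t}$ and all centers of $r^{\hat t}$.*

*Proof.* Fix a block $i$ and omit it from $J_i,j_i,\pi_i,\omega_{ij},\rho_{ij},q_{ij}$. Write $d^s=x_i^s-x_i^{\pi(s)}$ and $D_{s,i}=\rho_{j(s)}\|d^s\|^2$. Let $P(t)$ consist of those terms of $t,\pi(t),\pi^2(t),\dots$ that exceed $t_J$.

If $2^J$ divides $t$, then $P(t)=\{t\}$. Otherwise $\pi$ successively clears the lowest nonzero binary digit until it reaches $t_J$. Consequently:

- The elements of $P(t)$ have distinct levels.
- If $s\in P(t)$, then $s\le t<s+2^{j(s)}$. Thus $s$ belongs to at most $2^{j(s)}$ of the sets $P(t)$.
- For $j(t)\le j\le J$, we have $t_j\in P(t)\cup\{t_J\}$ and $x_i^t-x_i^{t_j}=\sum_{s\in P(t),\,s>t_j}d^s$. Every $s$ in this sum has $j(s)\le j$.

(a) We have $\sum_{j\ge l}\rho_j\le4\rho_l$ and $\sum_j\omega_j\le4$. Hence, by the Cauchy–Schwarz inequality,
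$$\Big(\sum_{j\ge j(t)}\rho_j\|x_i^t-x_i^{t_j}\|\Big)^2\le16\Big(\sum_{s\in P(t)}\sqrt{\rho\,\omega_{j(s)}}\sqrt{2^{-j(s)}D_{s,i}}\Big)^2\le64\rho\sum_{s\in P(t)}2^{-j(s)}D_{s,i}.$$
Now sum over $t$ and $i$.

(b) At multiples of $2^J$ we have $\xi_i^s=1$, so $y_i^s=A_ix_i^s$ by induction. Block $i$ therefore contributes $\sum_{s\in P(t)\setminus\{t\}}(\xi_i^s-1)A_id^s$ to $e_t$. These terms, over all $s$ and $i$, are orthogonal martingale differences. By (2.1),
$$L\,\mathbb E\|(\xi_i^s-1)A_id^s\|^2\le \frac{La_i^2}{q_{j(s)}}\,\mathbb E\|d^s\|^2\le\theta2^{-j(s)}\mathbb ED_{s,i}.$$
Summation proves (b).

(c) A block attaining the maximum in (1.6) has depth zero, so $Q\ge1$ and $Bp_i\le2q_i/\theta$. Including step 3 of Phase I, block $i$ is needed $\mathcal O(q_{j(t)})$ times in expectation at iteration $t$. In particular, it is always computed at multiples of $2^J$.

For a light block, $x_i^s$ is obtained by one block update from its centers and a stored multiplier of iteration $s$. Start from the known point $x_i^{t_J}$ and run through $P(t)$ in increasing order. This serves any one request with at most $J-j(t)+1$ updates. Level $j$ occurs at most $T2^{-j}$ times, so the expected cost of a light block is of order
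$$T\sum_{j=0}^J2^{-j}q_j(J-j+1)\le T2^{-J}\sum_{l\ge0}(l+1)2^{-l/2}\le12\,T2^{-J}.$$
By maximality of the depth, $2^{-J}\le1/m+2a_i\sqrt{L/(\theta\rho)}$. A heavy block costs $\mathcal O(Tq_{i0})$. Since $\rho\ge\nu$ and $\Lambda\ge1$, the total is $\mathcal O(\Lambda T)$. The final reconstruction takes at most $\sum_i(J_i+1)$ updates. ∎

We can now bound the total error of Phase I by the initial gap.

**Lemma 2.6.** *If $\theta$ is sufficiently small, then $\mathbb E[\mathcal E_{\hat t}+\Gamma_{\hat t}^2/\rho]\le C\Delta/T$.*

*Proof.* For $j\le j_i(t)$ we have $(t+1)_j=t$. For $j_i(t)<j\le J_i$ we have $(t+1)_j=t_j$. Hence (2.1) and (2.2) give, for every $v$,

$$r^{t+1}(v)\le r^t(v)-\tfrac12\sum_i\rho_{i,j_i(t)}\|v_i-z_i^t\|^2+\rho\|v-x^t\|^2,\tag{2.6}$$

$$\max\{\|\nabla r^t(v)\|,\|\nabla r^{t+1}(v)\|\}\le\Gamma_t+2\rho\|v-x^t\|.\tag{2.7}$$

Put $w^0=x^0$ and $H_t=G^t(w^{t-1})\ge0$. By feasibility, $\psi^t(w^t)=\psi^t(w^{t-1})-H_t+G^t(w^t)$. Apply (2.6) at $v=w^t$, using $\|w_i^t-z_i^t\|^2\ge\frac12\|x_i^t-z_i^t\|^2-\|w_i^t-x_i^t\|^2$. We obtain
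$$\psi^{t+1}(w^t)\le\psi^t(w^{t-1})-H_t-\tfrac14D_t+\tfrac32\mathcal E_t .$$
Since $\psi^1(w^0)=f(x^0)$ and $\psi^{T+1}(w^T)\ge f^*$,

$$\Sigma:=\sum_{t=1}^T\mathbb E[H_t+D_t+\mathcal E_t]\le4\Delta+7\sum_{t=1}^T\mathbb E\mathcal E_t.\tag{2.8}$$

Next, (2.5), (2.7) and $\rho\le2L$ yield
$$\tfrac1L\|\lambda^t-\lambda_*^{t+1}\|^2\le C(\mathcal E_t+H_{t+1}+\Gamma_t^2/\rho),\qquad 1\le t<T.$$
For the first call, $A_S^\top(\lambda_*^1-\lambda^0)$ is the orthogonal projection of $\nabla_SG^1(x^0)$ onto the range of $A_S^\top$. Thus $\|\lambda^0-\lambda_*^1\|^2\le18LH_1$.

Sum (2.3) over $t$ and use these two bounds with Lemma 2.5(a) and (b). This gives $\sum_t\mathbb E\mathcal E_t\le C\theta\Sigma$. For small $\theta$, (2.8) then implies $\Sigma\le8\Delta$. The result follows from Lemma 2.5(a) and the uniform choice of $\hat t$. ∎

An error of order $\Delta/T$ alone would leave the smooth blocks with a squared residual of order $L\Delta/T$, whereas we need $\rho\Delta/T$. Phase II closes this gap. For the rest of this section, indices refer to Phase II and we omit the brackets. In particular, $\mathcal E_0$ is the error of the last call of Phase I.

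**Lemma 2.7.** *If $\theta$ is sufficiently small, then for $1\le s\le K$,*
$$\mathbb E\mathcal E_s\le4^{-s}\,\mathbb E\mathcal E_0,\qquad \rho\,\mathbb E\|x^s-x^{s-1}\|^2\le C4^{-s}\,\mathbb E\mathcal E_0 .$$

*Proof.* Let $H_s=G^s(w^{s-1})$. Express $\psi^s(w^s)-\psi^s(w^{s-1})$ once through $G^s$ and once through $G^{s-1}$. Comparing the two expressions gives
$$H_s+G^{s-1}(w^s)+\frac\rho2\sum_{i\in\mathcal I_s}\|w_i^s-x_i^{s-1}\|^2\le\mathcal E_s+\mathcal E_{s-1}.$$

If $i\notin\mathcal I_s$, block $i$ has already accumulated weight at least $2L$, so $G_i^{s-1}$ is $\rho/2$-strongly convex. For such a block,
$$\rho\|w_i^s-w_i^{s-1}\|^2\le8G_i^{s-1}(w_i^s)+8G_i^{s-1}(w_i^{s-1}).$$
Since $D_s=\rho\|x^s-x^{s-1}\|^2$, the triangle inequality now gives $H_s+D_s\le C(\mathcal E_s+\mathcal E_{s-1})$.

By (2.5), $\|\lambda^{s-1}-\lambda_*^s\|^2/L\le C(\mathcal E_{s-1}+H_s)$. In this phase $y=Az$, so (2.3) implies $\mathbb E\mathcal E_s\le C\theta\,\mathbb E[\mathcal E_s+\mathcal E_{s-1}]$. Both claims follow for small $\theta$. ∎

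**Proof of Theorem 2.2.** Since $1\le\|A\|\le\sum_ia_i$ and $\nu\le\rho$, we have $L\le L\|A\|^2\le\rho\Lambda^2$. Comparing $\bar x$ with $w^K$ in the final minimization gives
$$G^K(\bar x)+\tfrac\rho2\|\bar x-x^K\|^2\le\mathcal E_K+\Lambda\sqrt{\rho\,\mathcal E_K}\,\|\bar x-w^K\| .$$
Because $G^K\ge0$ and $\rho\|w^K-x^K\|^2\le\mathcal E_K$, it follows that

$$\rho\|\bar x-x^K\|^2+\rho\|\bar x-w^K\|^2\le C\Lambda^2\mathcal E_K.\tag{2.9}$$

As $Aw^K=b$ and $4^K\ge\Lambda^6$, Lemma 2.7 yields
$$L^2\,\mathbb E\|A\bar x-b\|^2\le C\rho\Lambda^6\,\mathbb E\mathcal E_K\le C\rho\,\mathbb E\mathcal E_0 .$$

The optimality condition for $\bar x$ and (2.7) give
$$d\big(0,\partial f(\bar x)+A^\top\bar\lambda\big)\le\Gamma_{\hat t}+3\rho\sum_{s=0}^K\|\bar x-x^s\| .$$
By (2.9), Lemma 2.7 and Minkowski's inequality,
$$(\mathbb E\|\bar x-x^s\|^2)^{1/2}\le C(2^{-s}+\Lambda2^{-K})(\mathbb E\mathcal E_0/\rho)^{1/2}.$$
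Moreover, $(K+1)\Lambda2^{-K}\le(K+1)2^{-2K/3}\le C$. Therefore, by Lemma 2.6,
$$\mathbb ER(\bar x,\bar\lambda)\le C\,\mathbb E[\Gamma_{\hat t}^2+\rho\,\mathcal E_0]\le C\rho\Delta/T .$$

Each call in Phase II takes $\mathcal O(m+\Lambda)$ block updates, and the final step takes $m$. Lemma 2.5(c) gives the remaining cost. Taking $T=\lceil C\rho\Delta/\epsilon\rceil$ and using $\rho\le\nu/\theta$ proves (1.7). ∎

## 3. Lower complexity bounds

We state the two lower bounds in Subsection 3.1 and construct the hard instances in Subsection 3.2.

### 3.1. The model and the main results

Our instances have $d_i=n$, diagonal $A_i$, differentiable $f_i$, $b=0$ and $x^0=0$. The dimension may depend on $\epsilon$. A query to block $i$ specifies a vector $v$. It asks either for $f_i(v)$ and $\nabla f_i(v)$, or for a solution of (1.4) with any $\eta\ge0$. If (1.4) has no solution, only that fact is reported.

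A coordinate in $[n]$ is *discovered* once some returned vector is nonzero there. Following [7], we call a method *zero-respecting* if its query vectors and its outputs $x_1,\dots,x_m,\lambda$ are supported on discovered coordinates. Blocks may be chosen adaptively and at random. This class contains LapDual, RapDual, and every method that forms its vectors from earlier answers by linear combinations and multiplication with diagonal matrices.

**Theorem 3.1.** *Let $S$ and $a_1,\dots,a_m>0$ be given, with $a_j\le1$ on $S$, and let $0<\nu\le L\min\{1,a_1^2\}$. Let $\mathcal I\subseteq\{2,\dots,m\}$ be nonempty and satisfy*
$$a_i\le a_1,\qquad W_i:=\sum_{j\in S\setminus\{1,i\}}a_j^2\in[1,2]\qquad(i\in\mathcal I).$$
*Suppose $\epsilon\le c_0\Delta\min\{\nu,\sqrt{L\nu}\min_{i\in\mathcal I}a_i\}$, where $c_0>0$ is a small absolute constant. Then there is an instance of (1.1)–(1.2), with $\mu_j=\nu$ for all $j$, on which every zero-respecting method needs*
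$$\Omega\Big(\sqrt{L\nu}\,\Big(\sum_{i\in\mathcal I}a_i\Big)\frac\Delta\epsilon\Big)$$
*expected queries to find a stochastic $\epsilon$-KKT point.*

*If all $a_j\le1$, then all blocks of the instance are $L$-smooth and $AA^\top\preceq4I$. If $S=[m]$ and all $a_j$ are equal, then $A_j=a_jI$.*

We note three consequences, for $m\ge4$ and small $\epsilon$. In the first two, renormalizing the constraint changes $R$ by at most a constant factor.

- Take $S=[m]$, $\mathcal I=\{2,\dots,m\}$, $a_j=\sqrt{2/m}$ and $\nu=\min\{\mu,2L/m\}$. The complexity of (1.3) is then $\Theta(\min\{L,\sqrt{mL\mu}\}\,\Delta/\epsilon)$.
- For $4/m\le\tau\le1$, take $a_j=\sqrt\tau$ and $\nu=L\tau$. Let $S$ consist of the last $\lceil1/\tau\rceil$ blocks, and let $\mathcal I=\{2,\dots,m\}\setminus S$. Together with the previous case, this shows that the leading term in Corollary 2.3 is optimal for every bound $\tau\in[1/m,1]$.
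- In the model of [15], take $a_1=\bar A$ and $\mathcal I=\{2,\dots,m-1\}$. The leading term of (1.7) is optimal whenever $L\bar A^2\ge\mu$ and $\mathcal I$ carries a constant fraction of $\sum_ia_i$, however unequal the $a_i$ are.

The second bound shows that convexifying the blocks forces the factor $m$.

**Theorem 3.2.** *Let $m\ge2$, $0<\mu\le L$ and $\epsilon\le c_0\mu\Delta$. There is an instance of (1.3) with $\mu_i=\mu$ on which every zero-respecting method that uses (1.4) only with $\eta\ge\mu$ needs $\Omega(m\mu\Delta/\epsilon)$ expected queries to find a stochastic $\epsilon$-KKT point.*

### 3.2. Analysis of the hard instances

Define $\phi$ by $\phi(1)=0$ and $\phi'(s)=\max\{-|s|,s-1\}$. Then $\phi$ is nonnegative and $1$-smooth, $\phi(0)=1/4$, and $\phi'(s)=-|s|$ for $s\le1/2$. For $h\in(0,1]$ and $N\ge4$, consider the following variant of the chain in [8]:
$$F(y)=\frac h2(y_1-1)^2+\frac12\sum_{k=1}^{N-1}(y_{k+1}-y_k)^2+36h^2\sum_{k=1}^N\phi(y_k).$$

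To handle errors in the multiplier, we need more than a large gradient. The gradient must correlate with a slowly varying vector. This is proved in Appendix B.

**Lemma 3.3.** *If $y_{N-1}=y_N=0$, then there is $\chi\in\mathbb R^N$ with*
$$\|\chi\|^2\le3/h,\qquad \sum_{k=1}^{N-1}(\chi_{k+1}-\chi_k)^2\le h,\qquad \langle\chi,\nabla F(y)\rangle\le-h/4 .$$

**Proof of Theorem 3.1.** For $i\in\mathcal I$, let $K_i=\lfloor c_1a_i\sqrt{L\nu}\,\Delta/\epsilon\rfloor$, where $c_1$ is a small absolute constant, and put $K=\sum_iK_i$. The coordinates consist of a *group* of size $2K_i$ for each $i\in\mathcal I$ and one *guard* for each $i\in\mathcal I\cup\{1\}$. Unless specified otherwise, on each coordinate $f_j$ contributes $Ls^2/8$, and the entry of $A_j$ is $a_j$ for $j\in S$ and zero for $j\notin S$.

*Guards.* On its own guard, block $i$ has entry $a_i$ and cost $-\kappa_is^2/2$, where $\kappa_i=\min\{\nu,La_i^2\}/16$. Since $\sum_{j\in S\setminus\{i\}}a_j^2\le3$, feasibility forces the other blocks to pay at least $La_i^2s^2/24$ there. The guards therefore contribute a nonnegative amount on the feasible set. They also make (1.4) unbounded for block $i$ when $\eta<\kappa_i$.

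*Groups.* Fix $i\in\mathcal I$ and set
$$a=a_i,\quad \bar a=\max\Big\{a,\sqrt{\tfrac{\nu}{16L}}\Big\}\le a_1,\quad \beta=\frac L{4W_i},\quad c=\beta a\bar a,\quad h=\frac{\sqrt{\nu/L}}{96\,\bar a},\quad \alpha=36h^2 .$$
Then $\alpha\le1/16$, $\bar a-a\le1$, $ah\le1$ and $ch\ge a\sqrt{L\nu}/768$.

Let $u,v\in\mathbb R^{2K_i}$ be the parts of $x_1,x_i$ in this group. Give $A_1$ the entries $\bar a$ and $A_i$ the entries $a$. With a scale $\ell>0$ to be chosen, put
$$y=\ell^{-1}(u_1,-v_1,-v_2,u_2,u_3,-v_3,\dots,-v_{2K_i},u_{2K_i})\in\mathbb R^{4K_i}.$$
Then $c\ell^2F(y)=\frac c2\|u+v\|^2+g_1(u)+g_2(v)$. Here $g_1$ couples only the pairs $(u_{2k},u_{2k+1})$, and $g_2$ couples only the pairs $(v_{2k-1},v_{2k})$. Both are $3c$-smooth and $\alpha c$-weakly convex. Let $f_1$ and $f_i$ contribute, respectively,
$$g_1(u)-\tfrac12(\beta\bar a^2-c)\|u\|^2\qquad\text{and}\qquad g_2(v)+\tfrac12(c-\beta a^2)\|v\|^2 .$$

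The first function has negative curvature at most $\nu/1024+\nu/64<\kappa_1$. The second has negative curvature at most $\min\{\alpha c,\alpha\beta a^2\}<\kappa_i$. If $a\le1$, which holds when $1\in S$ or $i\in S$, then $c\le L/4$ and both are $L$-smooth. The structural claims of the theorem follow.

Minimizing over the other blocks subject to the constraint adds $\frac\beta2\|\bar au+av\|^2$. The total cost of the group is then exactly $c\ell^2F(y)\ge0$.

*Discovery.* A solvable query (1.4) is strongly convex on each group and splits over the coupled pairs and single coordinates. Apart from $u_1$, each such piece has zero gradient at the origin. Hence the answer vanishes on every other piece on which the query vanishes. The same holds for gradient queries. The largest discovered coordinate of group $i$ thus grows by at most one per query, and it can reach an even value only through a query to block $i$. If block $i$ is queried $T_i<K_i$ times, the output has $u_{2K_i}=v_{2K_i}=0$.

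*Residual.* In that event, let $R_i$ be the contribution of group $i$ to $R$. On this group, write $r_j=\nabla f_j(x_j)+A_j^\top\lambda$, $e=Ax$ and $\zeta=\lambda-\beta(\bar au+av)$. Direct substitution gives
$$W_i\,\zeta=\sum_{j\in S\setminus\{1,i\}}a_jr_j-\tfrac L4e,\qquad\text{so}\qquad\|\zeta\|\le2\sqrt{R_i}.$$
The gradient of $c\ell^2F(y)$ with respect to $(u,v)$ is $(r_1-\bar a\zeta,\ r_i-a\zeta)$. Take $\chi$ from Lemma 3.3, and let $\chi',\chi''$ be its entries at the positions of $u,v$. Then
$$c\ell\,\langle\chi,\nabla F(y)\rangle=\langle\chi',r_1\rangle-\langle\chi'',r_i\rangle-\langle\bar a\chi'-a\chi'',\zeta\rangle .$$
Since $u_k$ and $v_k$ are adjacent in $y$,
$$\|\bar a\chi'-a\chi''\|\le(\bar a-a)\|\chi\|+a\sqrt h\le C/\sqrt h .$$
It follows that $R_i\ge c^2\ell^2h^3/C_1$ for an absolute constant $C_1$. Choose $\ell$ so that this bound equals $2\epsilon K_i/K$.

*Conclusion.* The restriction on $\epsilon$ ensures $K_ih\ge1$ when $c_0$ is small relative to $c_1$. Hence $F(0)\le37h^2K_i$, and the initial gap of group $i$ is at most
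$$37c\ell^2h^2K_i=74C_1\epsilon\,\frac{K_i}{K}\cdot\frac{K_i}{ch}\le\Delta\frac{K_i}K$$
for small $c_1$. Thus $f(0)-f^*\le\Delta$. Finally, Markov's inequality gives
$$\mathbb ER\ge\sum_{i\in\mathcal I}\frac{2\epsilon K_i}K\Pr[T_i<K_i]\ge2\epsilon\Big(1-\frac1K\sum_{i\in\mathcal I}\mathbb ET_i\Big).$$
So $\mathbb ER\le\epsilon$ requires at least $K/2$ expected queries. ∎

**Proof of Theorem 3.2.** We use the function of [7], with the constants in [2, Lemma 2]. For every $K$ there is a $152$-smooth $\Psi:\mathbb R^K\to\mathbb R$ such that:

- $\Psi(0)-\inf\Psi\le12K$ and $\|\nabla\Psi\|_\infty\le23$;
- if $|y_l|\le1/2$ for all $l>k$, then $\partial_l\Psi(y)=0$ for all $l>k+1$;
- if $y_K=0$, then $\|\nabla\Psi(y)\|>1$.

Take $m$ groups of $K=\lfloor\mu\Delta/(7296\epsilon)\rfloor$ coordinates. Let $f_i(x_i)=\frac{\mu\ell^2}{152}\Psi(y)$, where $\ell y$ is the part of $x_i$ in group $i$ and $(\mu\ell/152)^2=4\epsilon/m$. Each $f_i$ is $\mu$-smooth, and the total initial gap is at most $\Delta$.

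Only queries to block $i$ discover coordinates of group $i$. Suppose a query (1.4) with $\eta\ge\mu$ vanishes beyond position $k$ of this group. Its optimality condition gives $y_l=-\mu\,\partial_l\Psi(y)/(152\eta)$ for $l>k$. Hence $|y_l|<1/2$ for $l>k$, and therefore $y_l=0$ for $l>k+1$. Gradient queries also advance by at most one position.

If block $i$ receives fewer than $K$ queries, then $\|\nabla f_i(x_i)\|^2>4\epsilon/m$ at the output. Let $\lambda'$ be the part of $\lambda/\sqrt m$ in group $i$. Block $i$ and any one other block contribute at least $\|\nabla f_i(x_i)+\lambda'\|^2+\|\lambda'\|^2\ge2\epsilon/m$ to $R$ on this group. Markov's inequality, used as above, shows that $mK/2$ expected queries are necessary. ∎

## 4. Concluding remarks

With exact block minimization, the leading cost of stationarity in (1.1) is governed by $\sqrt{L\nu}\sum_ia_i$, and for smooth resource allocation it does not grow with the number of blocks. Our counts exclude the one-time linear algebra and treat (1.4) as a unit operation, which can be hard for large unstructured blocks. We have not optimized the constants or tested the method numerically.

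The lower bounds are proved for zero-respecting methods in high dimension. They leave open whether the logarithm in the additive term is needed. They also do not settle the model of [15] when the last block is nonconvex and $L\bar A^2\ll\mu$, where Theorem 2.2 removes the term $m\mu$ from (1.5) but may not be optimal.

## Appendix A. Proof of Lemma 2.4

*Existence of minimizers.* Heavy blocks are strongly convex. If $i$ is light, then $a_i^2\le2\theta\le1/2$, so $\sum_{j\in S\setminus\{i\}}A_jA_j^\top\succeq I/2$. Any displacement $d$ of $x_i^0$ can therefore be made feasible by displacing the blocks in $S\setminus\{i\}$ by a vector of squared norm at most $2a_i^2\|d\|^2$. Their smoothness and $f^*>-\infty$ give
$$f_i(x_i^0+d)\ge-M_0(1+\|d\|)-La_i^2\|d\|^2$$
for some finite $M_0$. By (A) and (C), $\sigma_i\ge La_i^2/\theta>2La_i^2$. Hence $\psi_i$ plus any linear function is coercive.

*The multiplier $\lambda_*$.* Put $b'=b+Az-y$, so that $h_k=Au^{k-1}-b'$. The function
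$$\Phi(\lambda)=\min_x\{\psi(x)+\langle\lambda,Ax-b'\rangle\}$$
is finite and concave. By (1.2), there is $v\in\operatorname{dom}f$ with $Av=b'$. A gradient step from $v$ on $S$ shows
$$\Phi(\lambda)\le\psi(v)-\tfrac1{18L}\|\nabla_S\psi(v)+A_S^\top\lambda\|^2.$$
So $\Phi$ has a maximizer, which we take as $\lambda_*$.

For heavy $i$, let $x_i^*$ minimize $G_i$. The heavy blocks contribute a differentiable term to $\Phi$, with gradient $A_{\mathcal H}x_{\mathcal H}^*$ at $\lambda_*$. Replacing this term by its linearization preserves the optimality condition at $\lambda_*$. Therefore, for all $\lambda$,

$$\min_{x_{\mathcal L}}\{\psi_{\mathcal L}(x_{\mathcal L})+\langle\lambda,A_{\mathcal L}x_{\mathcal L}\rangle\}+\psi_{\mathcal H}(x_{\mathcal H}^*)+\langle\lambda,A_{\mathcal H}x_{\mathcal H}^*-b'\rangle\le\Phi(\lambda_*).\tag{A.1}$$

*The gap.* Let $\mathbb E_k$ denote expectation over $i_k$ given the past, and put $g_k=A\hat x^k-b'=h_k+\mathbb E_k\delta_k$. At $\lambda=\lambda_k$, the light blocks of $\hat x^k$ attain the minimum in (A.1). For the heavy blocks, use the three-point inequality for a convex proximal step. This gives

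$$G(\hat x^k)\le\langle\lambda_*-\lambda_k,g_k\rangle+\sum_{i\in\mathcal H}\eta_i\Big(\|x_i^*-u_i^{k-1}\|^2-\|x_i^*-\hat x_i^k\|^2-\|\hat x_i^k-u_i^{k-1}\|^2\Big).\tag{A.2}$$

The first two terms in the parentheses equal $p_i^{-1}\mathbb E_k[\|x_i^*-u_i^{k-1}\|^2-\|x_i^*-u_i^k\|^2]$. Also, $\hat\lambda_k-\hat\lambda_{k-1}=\gamma(h_k+\delta_k)$ and $\hat\lambda_k-\lambda_k=\gamma\delta_k$, so

$$\langle\lambda_*-\lambda_k,h_k+\delta_k\rangle\le\frac{\|\lambda_*-\hat\lambda_{k-1}\|^2-\|\lambda_*-\hat\lambda_k\|^2}{2\gamma}+\frac\gamma2\|\delta_k\|^2.\tag{A.3}$$

Set $\beta=\gamma B\ge L/\theta$ and
$$U=\sum_{i\in\mathcal L}\frac{La_i^2}{q_i}\,\mathbb E\|x_i^+-z_i\|^2,\qquad V=\frac1B\sum_k\sum_{i\in\mathcal H}\eta_i\,\mathbb E\|\hat x_i^k-u_i^{k-1}\|^2 .$$
By (C), $U\le\theta\,\mathbb ED$. Since $\gamma/p_i=L/q_i$, we have $\frac\gamma B\sum_k\mathbb E\|\delta_k\|^2\le U+V$. By separability, $\mathbb EG(x^+)=\frac1B\sum_k\mathbb EG(\hat x^k)$. Averaging (A.2) and using (A.3) now gives
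$$\mathbb EG(x^+)+\frac V2+\frac{\mathbb E\|\hat\lambda_B-\lambda_*\|^2}{2\beta}\le\frac{\|\lambda^--\lambda_*\|^2}{2\beta}+\frac U2+\sum_{i\in\mathcal H}\frac{\eta_i}{Bp_i}\|x_i^*-z_i\|^2 .$$

By (B) and $Bp_i\ge q_i$, heavy blocks satisfy $\eta_i/(Bp_i)\le\theta\rho$ and $G_i\ge\frac\rho4\|\cdot-x_i^*\|^2$. The last sum is therefore at most $2\theta\,\mathbb ED+8\theta\,\mathbb EG(x^+)$. As $\theta\le1/16$,

$$\mathbb EG(x^+)+V+\tfrac1\beta\mathbb E\|\hat\lambda_B-\lambda_*\|^2\le M:=\tfrac\theta L\|\lambda^--\lambda_*\|^2+5\theta\,\mathbb ED.\tag{A.4}$$

*The output multiplier.* For $i\in S$, optimality of $\hat x_i^k$ gives
$$A_i^\top(\lambda_*-\lambda_k)=\nabla G_i(\hat x_i^k)+2\eta_i(\hat x_i^k-u_i^{k-1}).$$
Here $\eta_i\le a_i\sqrt{\theta\rho L}\le L$. By (1.2), (2.4) and Jensen's inequality,

$$\tfrac1L\mathbb E\|\lambda^+-\lambda_*\|^2\le36\,\mathbb EG(x^+)+8V\le CM.\tag{A.5}$$

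*Rounding and repair.* Let $x^{\rm av}=\frac1B\sum_k\hat x^k$. Then
$$Ax^{\rm av}-b'=\frac{\hat\lambda_B-\lambda^-}\beta-\frac1B\sum_k(\delta_k-\mathbb E_k\delta_k).$$
The last term has mean square at most $(U+V)/\beta$. Thus (A.4) yields $L\,\mathbb E\|Ax^{\rm av}-b'\|^2\le CM$.

Define $\tilde x_i=x_i^{\rm av}$ for heavy $i$ and $\tilde x_i=x_i^+$ for light $i$. Convexity of the heavy $G_i$ gives $\mathbb EG(\tilde x)\le\mathbb EG(x^+)\le M$. Given $i_1,\dots,i_B$, the blocks $x_i^+$ are independent with means $x_i^{\rm av}$. A variance is at most the mean square distance to any fixed point, and $q_i\le1$ for light blocks. Hence
$$L\,\mathbb E\|A(\tilde x-x^{\rm av})\|^2\le\sum_{i\in\mathcal L}La_i^2\,\mathbb E\|x_i^+-z_i\|^2\le U\le M,$$
$$\rho\,\mathbb E\|\tilde x-x^+\|^2\le\rho\sum_{i\in\mathcal H}\mathbb E\|x_i^+-x_i^*\|^2\le4M .$$
In particular, $L\,\mathbb E\|A\tilde x-b\|^2\le C(M+L\|y-Az\|^2)$.

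Obtain $w$ from $\tilde x$ by adding $-A_S^\top(A_SA_S^\top)^{-1}(A\tilde x-b)$ to the blocks in $S$. Then $w\in\operatorname{dom}f$, $Aw=b$ and $\|w-\tilde x\|\le\|A\tilde x-b\|$. Smoothness and (2.4) give
$$G(w)\le2G(\tilde x)+9L\|w-\tilde x\|^2.$$
These estimates, (A.5) and $\rho\le2L$ prove (2.3). ∎

## Appendix B. Proof of Lemma 3.3

Let $g(s)=s/(1+s^2)$ for $s\ge0$. Then $g\le1/2$, $|g''|\le6g$, and both $g^2$ and $|g'|$ are at most $1/(1+s^2)$.

Suppose $s\ge h$ and $|s'-s|\le h\le1$. Then $s'\le2s$ and $1+s^2\le3(1+s'^2)$, so $g(s')\le6g(s)$. Consequently,

$$|g(s+h)-2g(s)+g(s-h)|\le36h^2g(s),\qquad s\ge h.\tag{B.1}$$

Extend $y$ by zeros. Because $y_{N-1}=y_N=0$, the expression
$$36h^2\phi'(y_k)+2y_k-y_{k-1}-y_{k+1}$$
equals $\partial_kF(y)$ for $2\le k\le N$ and vanishes for $k>N$. We may therefore test it against an infinite sequence $\chi$ and then truncate $\chi$ to $N$ entries. Write $\delta^2\chi_k=\chi_{k+1}-2\chi_k+\chi_{k-1}$.

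Suppose first that some $y_j>1/2$, and take the last such $j$. Set $\chi_k=g((k-j)h)$ for $k\ge j$ and $\chi_k=0$ for $k<j$. Summation by parts and (B.1) give
$$\langle\chi,\nabla F(y)\rangle=-g(h)y_j-\sum_{k>j}\big(36h^2\chi_k|y_k|+y_k\,\delta^2\chi_k\big)\le-\frac{g(h)}2\le-\frac h4 .$$

Otherwise all $y_k\le1/2$. Set $\chi_k=g(1+(k-1)h)$. Then $\chi_1=1/2$, and $|\chi_1-\chi_2|\le\frac32h^2$ because $g'(1)=0$ and $|g''|\le3$. Therefore
$$\langle\chi,\nabla F(y)\rangle=\frac h2(y_1-1)+(\chi_1-\chi_2)y_1-18h^2|y_1|-\sum_{k\ge2}\big(36h^2\chi_k|y_k|+y_k\,\delta^2\chi_k\big)\le-\frac h4 .$$

In both cases,
$$\|\chi\|^2\le\sum_{k\ge0}\frac1{1+k^2h^2}\le\frac3h,\qquad \sum_k(\chi_{k+1}-\chi_k)^2\le h\int_0^\infty g'(s)^2\,ds\le h .\qquad∎$$
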